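# Worst-Case Convergence Time of Random Asynchronous Nearest Neighbor Dynamics: A 3/2 Law for Equally Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Etesami's asynchronous nearest neighbor dynamics, one of $n$ agents is chosen uniformly at random and moves a fraction $a$ of the way to its closest agent. The known bound on the expected number of steps until every agent is within $\epsilon$ of another is $n2^nR/a$, where $R\epsilon$ bounds the initial diameter. We study how far this bound can be improved. For scalar opinions, a common step size $a$, and $9\le n^2\le R\le e^{1/a}$, we prove that the worst-case expected time is
$$\Theta\Big(\frac na\Big(\log R+\min\Big\{n,\frac{\log R}{\sqrt{a\log(1/a)}}\Big\}\Big)\Big).$$
In large populations the time therefore grows like $a^{-3/2}$, up to logarithms. The lower bound comes from a chain whose gaps increase just fast enough to survive the random order of updates. For a common step size, we show that the exponent $3/2$ is optimal in every dimension. For agent-specific step sizes with minimum $a$, we show that when $R\ge n^2$ the best $a$-independent replacement for the numerator $n2^nR$ is $\Theta(n(n+\log R))$.

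## I. Introduction

In many multi-agent systems the states of the agents determine who communicates with whom. A Lyapunov function may show that such a system settles, but the time bound it gives need not reflect any actual trajectory. Finding the true time requires both a slow trajectory and a proof that network switching cannot produce a slower one.

We consider this problem for the nearest neighbor dynamics of Etesami [1, Section IV-A]. There are $n$ agents with opinions $x_i\in\mathbb R^d$ and stubbornness parameters $\mu_i\in(0,1)$. At each step a uniformly random agent $i$ performs the update
$$x_i\leftarrow \mu_ix_i+(1-\mu_i)x_{r(i)},$$
where $r(i)\ne i$ is the agent closest to $i$. A profile is an *$\epsilon$-equilibrium* if $\|x_i-x_{r(i)}\|\le\epsilon$ for all $i$, and $t_\epsilon$ is the number of steps until this first happens. Write $a_i=1-\mu_i$ and $a=\min_i a_i$, and suppose that the initial diameter $D_0$ is at most $R\epsilon$. The bound of [1] is
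$$\mathbb E[t_\epsilon]\le n2^nR/a. \tag{1}$$

### A. Motivation

An agent needs about $1/a$ updates to cover a constant fraction of the distance to a fixed target. One might therefore expect the factor $1/a$ in (1) to be correct and the factor $2^nR$ to be replaceable by a logarithm. We show that no bound has both features.

The following heuristic explains why. Place agents on a line with gaps in geometric progression of ratio $e^\delta$. Each agent chases a neighbor that recedes almost as fast as it approaches, so the gaps shrink at rate only $a\delta$ per $n$ steps. However, random updating perturbs the gaps by a relative amount of order $\sqrt a$, and an agent turns around when its two gaps change order. Keeping a long chain intact requires $\delta$ of order $\sqrt{a\log(1/a)}$.

Call a system *homogeneous* if all $a_i$ equal $a$. Let $T_d(n,R,a)$ be the supremum of $\mathbb E[t_\epsilon]$ over homogeneous systems in $\mathbb R^d$ with $D_0\le R\epsilon$. Our results are the following, with absolute implied constants.

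- For $9\le n^2\le R\le e^{1/a}$,
$$T_1(n,R,a)=\Theta\Big(\frac na\Big(\log R+\min\Big\{n,\frac{\log R}{\sqrt{a\log(1/a)}}\Big\}\Big)\Big). \tag{2}$$
- For all $d\geq1$, $n\ge3$, $R\ge2$ and $a\in(0,1)$,
$$T_1\le T_d=O\Big(\frac na\big(a^{-1/2}+\min\{d,\log n\}\big)\log(nR)\Big). \tag{3}$$
In particular, for $n=\lceil1/a\rceil$ and $R=n^2$ we have $T_d=n\,a^{-3/2+o(1)}$ as $a\to0$, uniformly in $d$.
- For $R\ge n^2\ge9$, the least $F(n,R)$ such that $\mathbb E[t_\epsilon]\le F(n,R)/a$ holds for all heterogeneous systems in all dimensions is $\Theta(n(n+\log R))$.

### B. Literature Review and Organization

The closest earlier result is (1). We know of no published improvement of it and no earlier lower bound for this model. Our Proposition 1(i) uses the sorted-distance potential of [1] with different weights. The optimization framework of [1] is developed further in [2].

Two related models update all agents simultaneously. Guerraoui and Maurer [3] let every agent move halfway to the closest distinct occupied position, and prove gathering in $n-1$ rounds under ordered tie-breaking. Dey, Etesami, and Gopalan [4] obtain a scaling limit for points on the line that move halfway toward a randomly chosen adjacent point. For the Hegselmann–Krause model, slow configurations were constructed from polygons in [5] and from chains in [6]. Those constructions are deterministic, whereas the design of our chain is dictated by noise.

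While no agent turns around, our chain is a totally asymmetric random average process [7], [8]. We control its front through the preservation of monotone ratios, a standard idea from total positivity [9]. In higher dimensions we need an anti-concentration bound for martingales with adaptively chosen increments. One-dimensional questions of this type are studied in [10], and we prove the version we need directly.

Section II gives the framework and two bounds for heterogeneous agents. Section III constructs the slow chain. Section IV proves the upper bounds in (2) and (3). Section V lists the remaining gaps, and Appendix I contains the anti-concentration lemma.

### Notations

Throughout, $n\ge3$, $R\ge2$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. The phrase "$a$ is small" means that $a$ is below a suitable absolute constant. We write $v_i=x_{r(i)}-x_i$ and $\ell_i=\|v_i\|$, and say that $i$ *follows* $r(i)$. Ties are broken by a fixed priority order on the agents.

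## II. A Continuous-Time Framework

Give the agents independent rate-one Poisson clocks $N_i$, and let each agent update when its clock rings. Put $\tilde N_i(t)=N_i(t)-t$. The sequence of updates is that of the original dynamics, and it is independent of the holding times, which have mean $1/n$. Hence the continuous hitting time $\tau_\epsilon$ satisfies
$$\mathbb E[t_\epsilon]=n\,\mathbb E[\tau_\epsilon].$$
From now on time is continuous, and $\mathcal L$ denotes the generator.

We always have $\ell_{r(i)}\le\ell_i$. All edges on a cycle of $r$ therefore have the same length, and the priority rule forces every cycle to have length two. An update of agent $j$ has the following effects:

- It multiplies $\ell_j$ by $1-a_j$.
- If $i$ follows $j$, the new value of $\ell_i$ is at most $\|v_i+a_jv_j\|\le\ell_i+a_j\ell_j$.
- No other $\ell_i$ increases.

An agent with $\ell_i=0$ never moves, and a positive $\ell_i$ stays positive.

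**Lemma 1.** *Let $V\ge0$ be a function of the profile with $V\ge V_*>0$ outside the $\epsilon$-equilibria. Suppose that $\mathbb EV(H)\le(1-\theta)V(0)$ from every initial profile, where $H,\theta>0$. Then*
$$\mathbb E[\tau_\epsilon]\le H+\frac H\theta\Big(1+\log^+\frac{V(0)}{V_*}\Big).$$

*Proof.* By the Markov property and Markov's inequality, $\mathbb P(\tau_\epsilon>kH)\le\min\{1,e^{-\theta k}V(0)/V_*\}$. Sum over $k\ge0$. ∎

If $\mathcal LV\le-\gamma V$, the lemma applies with $H=1/\gamma$ and $\theta=1-1/e$.

**Proposition 1.** *In every dimension and for all $\mu_i\in(0,1)$:*

(i) $\mathbb E[t_\epsilon]\le Cn(n+\log R)/a$.

(ii) $\mathbb E[t_\epsilon]\le Cna^{-3}\log(nR/a)$. *For homogeneous systems, $\mathbb E[t_\epsilon]\le Cna^{-2}\log(nR)$.*

*Proof.* (i) Let $V=\min_\pi\sum_k3^{-k}\ell_{\pi(k)}$, where $\pi$ ranges over all orderings of the agents. Every nondecreasing ordering attains the minimum. When $j$ updates, choose such an ordering in which $j$ comes first among the agents tied with it, say in position $k$. All followers of $j$ come later, so $V$ decreases by at least
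$$a_j\ell_j\Big(3^{-k}-\sum_{l>k}3^{-l}\Big)\ge\frac a2\,3^{-k}\ell_j .$$
Since $k$ is at most the position of $j$ in any nondecreasing ordering, summing over $j$ gives $\mathcal LV\le-aV/2$. Apply Lemma 1 with $V(0)\le D_0$ and $V_*=3^{-n}\epsilon$.

(ii) Let $j=r(i)$. Using $\sqrt{1-s}\le1-s/2-s^2/8$ and $\ell_j\le\ell_i$, we get
$$\mathcal L\sqrt{\ell_i}\le-\Big(\frac{a_i}2+\frac{a_i^2}8\Big)\sqrt{\ell_i}+\frac{a_j}2\sqrt{\ell_j}. \tag{4}$$
If $a_j\le a_i+a_i^2/8$, this is at most $-a^2\sqrt{\ell_i}/16$. The homogeneous bound follows with $V=\sum_i\sqrt{\ell_i}$.

In general, put $B=16n/a^2$, $w_i=B^{-9/a_i}$ and $V=\sum_iw_i\sqrt{\ell_i}$. If $a_j>a_i+a_i^2/8$, then $1/a_i-1/a_j\ge1/9$, so $w_i\le w_j/B$. The last term of (4) then contributes at most $V/(2B)$ to $\mathcal LV$. Hence
$$\mathcal LV\le-\frac{a^2}{16}V+\frac n{2B}V=-\frac{a^2}{32}V.$$
Apply Lemma 1 with $V(0)\le n\sqrt{D_0}$ and $V_*=B^{-9/a}\sqrt\epsilon$. ∎

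## III. A Slow Geometric Chain

We use Freedman's inequality in continuous time [11, Lemma 2.1]. If a square-integrable martingale $M$ starts at zero, has jumps of absolute value at most $J$, and has predictable quadratic variation $\langle M\rangle_t\le s^2$, then for $y>0$,
$$\mathbb P(|M_t|\ge y)\le2\exp\Big(-\frac{y^2}{2(s^2+Jy)}\Big). \tag{5}$$

**Theorem 2.** *If $n^2\le R\le e^{1/a}$, then*
$$T_1(n,R,a)\ge c\,\frac na\Big(\log R+\min\Big\{n,\frac{\log R}{\sqrt{a\log(1/a)}}\Big\}\Big).$$

*Proof.* The assumptions imply $a<1/2$. Place $n-1$ agents at $0$ and one at $R\epsilon$. The latter must update at least $\log R/\log\frac1{1-a}$ times, so
$$T_1\ge\frac{n\log R}{\log\frac1{1-a}}\ge\frac{n\log R}{2a}. \tag{6}$$
Now set
$$\delta=200\sqrt{a\log(1/a)},\qquad L=\min\{n-2,\lfloor\delta^{-1}\log R\rfloor\},\qquad T=\frac L{16a}.$$
If $a$ is not small, or if $L<3$, then (6) already proves the theorem. We may therefore assume that $a$ is small and $L\geq 3$. Then $L\le a^{-3/2}$ and $\delta^2\sqrt L\le1$. It suffices to find a profile with $\mathbb P(\tau_\epsilon>T)\ge1/2$.

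*The chain.* Put $n-L\ge2$ agents at $x_0=0$, where they remain. Put agents $1,\dots,L$ to their right, with gaps $g_k=x_k-x_{k-1}$ initially equal to $e^{\delta k}$. Consider the linear process in which a ring of $N_k$ performs
$$(g_k,g_{k+1})\leftarrow\big((1-a)g_k,\ g_{k+1}+ag_k\big), \tag{7}$$
with the second coordinate omitted when $k=L$. This process coincides with the nearest neighbor dynamics as long as $g_1<\dots<g_L$.

The gaps near the origin collapse quickly and do not stay close to their means. We handle them by comparison with a chain that is fed from the left. Let $b=ae^{-\delta}$ and $\gamma=a-b\le a\delta$. Let $g^*$ have the same initial value, clocks and rule as $g$. In addition, when an extra independent rate-one clock $N_0$ rings at time $t$, add $ae^{-\gamma t}$ to $g_1^*$. Set $g_0=0$, $g_0^*(t)=e^{-\gamma t}$ and $\pi_k=g_k/g_k^*$.

A ring of $N_k$ replaces $\pi_{k+1}$, if $k<L$, by a convex combination of $\pi_k$ and $\pi_{k+1}$. It changes no other ratio. Thus $0=\pi_0\le\pi_1\le\dots\le\pi_L\le1$ at all times, and each $\pi_k$ is nonincreasing in time. In particular,
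$$g_{k+1}/g_k\ \ge\ g^*_{k+1}/g^*_k\qquad(1\le k<L). \tag{8}$$

*Fluctuations.* Put $u_k(t)=e^{\gamma t-\delta k}g_k^*(t)$. Then $u_0\equiv1$, $u_k(0)=1$, and for $k\geq1$,
$$du_k=b(u_{k-1}-u_k)\,dt-au_k(t-)\,d\tilde N_k+bu_{k-1}(t-)\,d\tilde N_{k-1}.$$
Let $p_s(i)=e^{-bs}(bs)^i/i!$, with $p_s(-1)=0$. For fixed $k\geq1$, variation of constants gives
$$u_k(t)-1=\sum_{j=0}^k\int_0^t\Gamma_j(t-s)\,u_j(s-)\,d\tilde N_j(s), \tag{9}$$
where $\Gamma_0(s)=bp_s(k-1)$ and
$$\Gamma_j(s)=b\big(p_s(k-j-1)-p_s(k-j)\big)-\gamma p_s(k-j)\qquad(1\le j\le k).$$
Note that $|\Gamma_j|\le a$. The function $P(s)=\sum_ip_s(i)^2$ satisfies
$$P(0)=1,\qquad P'(s)=-b\sum_i\big(p_s(i)-p_s(i-1)\big)^2,\qquad P(s)\le\max_ip_s(i)\le(bs)^{-1/2}.$$
Also $\int_0^\infty p_s(k-1)\,ds=1/b$. Therefore
$$\sum_j\int_0^T\Gamma_j(s)^2ds\le b+2b+4\gamma^2\sqrt{T/b}\le3a+2a\delta^2\sqrt L\le5a. \tag{10}$$

Let $\zeta$ be the first time that some $u_k\geq2$, and multiply the integrands in (9) by $\mathbf 1_{\{s\le\zeta\}}$. For fixed $k$ and $t\le T$, the result is the terminal value of a martingale in the upper limit of integration. Its jumps are at most $2a$, and by (10) its predictable quadratic variation is at most $20a$. By (5), its absolute value exceeds $\delta/8$ with probability at most $2e^{-\delta^2/(3000a)}\le2a^{13}$.

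There are $O(a^{-4})$ pairs $(k,t)$ with $k\le L$ and integer $t\le T$. Hence, with probability at least $3/4$, both of the following hold:

- $|u_k(t)-1|\le\delta/8$ for all $k$ and all integers $t\le\min\{\zeta,T\}$.
- None of $N_0,\dots,N_L$ rings more than $a^{-1/4}$ times in an interval $[t,t+1]$ with integer $t\le T$.

On this event, up to time $\zeta$, each $u_k$ changes by at most $2\gamma+4a^{3/4}\le\delta/8$ within each such interval. It follows that $\zeta>T$ and that $|u_k-1|\le\delta/4$ throughout $[0,T]$. By (8),
$$\frac{g_{k+1}}{g_k}\ge e^\delta\,\frac{1-\delta/4}{1+\delta/4}>1 .$$
So on this event (7) describes the true dynamics on $[0,T]$, and $\ell_L=g_L$.

*The last gap.* Let $w_k=(1-\pi_k)u_k=e^{\gamma t-\delta k}(g_k^*-g_k)\ge0$. The means solve $\frac d{dt}\mathbb Ew_k=b(\mathbb Ew_{k-1}-\mathbb Ew_k)$, with $w_0\equiv1$ and $w_k(0)=0$ for $k\geq1$. Thus
$$\mathbb Ew_L(T)=\sum_{i\ge L}p_T(i)\le bT/L\le1/16 .$$
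With probability at least $1/2$, the preceding event holds and $w_L(T)\le1/4$. Then $\pi_L(t)\ge\pi_L(T)\ge1/2$ and $u_L(t)>1/2$ for all $t\le T$, so
$$\ell_L(t)>\tfrac14e^{15\delta L/16}=:\epsilon .$$
Finally, $D_0\le Le^{\delta L}$, $L\le\sqrt R$ and $R\ge25$ give $D_0/\epsilon\le4R^{9/16}\le R$. ∎

**Remark 1.** Letting $a\to0$ with $R\ge n^2$ fixed gives $aT_1\ge cn(n+\log R)$. Together with Proposition 1(i), this proves the claim about $F(n,R)$ in the introduction. If instead $a$ is fixed and $R\ge n$, then Proposition 1(ii) and the first inequality in (6), which holds for all $a$ and $R$, show that the heterogeneous worst case is $\Theta_a(n\log R)$ in every dimension.

## IV. Upper Bounds for Homogeneous Agents

In this section all $a_i$ equal $a$. We bound the decay rate of $\Phi=\sum_i\ell_i$ from below. Note that $\Phi(0)\le nR\epsilon$, and that $\Phi>\epsilon$ outside the $\epsilon$-equilibria.

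### A. Estimates for a Single Agent

Define the *defect* of agent $i$ by
$$q_i=1-\langle v_i,v_{r(i)}\rangle/\ell_i^2\in[0,2],$$
with $q_i=1$ if $\ell_i=0$. Put $Q=\sum_iq_i\ell_i$. The Cauchy–Schwarz inequality and $\ell_{r(i)}\le\ell_i$ give
$$0\le\ell_i-\ell_{r(i)}\le q_i\ell_i,\qquad\|v_i-v_{r(i)}\|\le\sqrt{2q_i}\,\ell_i. \tag{11}$$

Fix $h=10^{-4}$ and $H=h/a$. For a given initial profile, let $\Delta_i=\ell_i(0)-\mathbb E\ell_i(2H)$ and $\Delta=\sum_i\Delta_i$. Let $N_i^+$ count the updates of whichever agent $i$ is following just before the update. Define
$$M_i=a(N_i^+-N_i),\qquad G_i=(1-a)^{N_i}(1+a)^{N_i^+},\qquad Y_i=\ell_i(0)G_i-\ell_i .$$

**Lemma 2.** *If $\ell_i(0)>0$, then the following hold.*

(i) *$\ell_i$ is a supermartingale, and $\mathbb E\int_0^{2H}q_i\ell_i\,dt\le2\Delta_i/a$.*

(ii) *On $[0,2H]$, the process $G_i$ is a martingale with mean $1$ and variance at most $a$, and $Y_i$ is a nonnegative submartingale with mean at most $\Delta_i$.*

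(iii) $\mathbb P\big(\min_{t\le2H}\ell_i(t)<\ell_i(0)/2\big)\le16a+4\Delta_i/\ell_i(0)$.

*Proof.* We have $\|v_i+av_{r(i)}\|^2\le\ell_i^2((1+a)^2-2aq_i)$. An update of $r(i)$ therefore multiplies $\ell_i$ by at most $1+a-aq_i/2$. This gives $Y_i\ge0$ and $\mathcal L\ell_i\le-aq_i\ell_i/2$, which proves (i).

The processes $N_i$ and $N_i^+$ have intensity one and no common jumps, so $M_i$ is a martingale with $\langle M_i\rangle_t=2a^2t$. Since $dG_i=G_i(t-)\,dM_i$, the process $G_i$ is a martingale, with variance $e^{2a^2t}-1\le a$ for $t\le2H$. Together with (i), this proves (ii).

The event in (iii) requires $\sup|G_i-1|\ge1/4$ or $\sup Y_i\ge\ell_i(0)/4$. Apply Doob's maximal inequality to $(G_i-1)^2$ and to $Y_i$. ∎

### B. Scalar Opinions

On the line, an agent with two nearly equal gaps is likely enough to cause a break in its chain. Such a break persists with constant probability, and while it persists it lowers $\Phi$.

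**Theorem 3.** *For $a\le1/2$,*
$$T_1(n,R,a)\le\frac{Cn\log(nR)}{a^{3/2}\sqrt{\log(1/a)}} .$$

Together with Proposition 1(i) and Theorem 2, this proves (2).

*Proof.* By Proposition 1(ii), we may assume that $a$ is small. Set $\delta=\frac1{16}\sqrt{ha\log(1/a)}$. We claim that every initial profile satisfies
$$\Phi(0)\le C\big(Q(0)+\Delta\big)/\delta. \tag{12}$$
Assume this for now. By Lemma 2(i), there is a deterministic $t\le2H$ with $\mathbb EQ(t)\le\Delta/h$. Applying (12) to the profile at time $t$, and using that $\mathbb E\Phi$ is nonincreasing, we obtain
$$\mathbb E\Phi(4H)\le\mathbb E\Phi(t)\le\frac C\delta\big(\Phi(0)-\mathbb E\Phi(4H)\big).$$
Thus $\mathbb E\Phi(4H)\le(1-c\delta)\Phi(0)$, and Lemma 1 gives the theorem.

To prove (12), label the agents from left to right. The dynamics preserve this order. Every agent with $\ell_k>0$ points left or right. Divide these agents into maximal runs of consecutive agents pointing the same way, and call the first and last agents of a run its *ends*.

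The front agent of a run has $q_k\ge1$, and every other agent of the run has $q_k\ell_k=\ell_k-\ell_{r(k)}$. By telescoping, the run contributes at least its largest $\ell_k$ to $Q$. So at all times
$$\sum_{k\text{ an end}}\ell_k\le2Q. \tag{13}$$

Three groups of agents can now be dealt with at time zero:

- The ends contribute at most $2Q(0)$ to $\Phi(0)$.
- The agents $k$ whose follower $f$ in the same run has $\ell_f>(1+\delta)\ell_k$ contribute at most $Q(0)/\delta$.
- The agents with $\Delta_k>\delta\ell_k(0)$ contribute at most $\Delta/\delta$.

Fix a remaining agent $k$ with $\ell_k(0)>0$. After reflection and scaling, $k-1$ and $k$ both point right, and
$$\ell_k(0)=1,\qquad\ell_{k-1}(0)\le1+\delta,\qquad\Delta_k\le\delta.$$
Let $\sigma$ be the first time that one of these two agents turns around, and let $p=\mathbb P(\sigma\le H)$.

*Step 1: $p\ge a^{1/4}$.* Delete agents $1,\dots,k-1$ and run the remaining system with the same clocks. Let $\ell_k'$ be the nearest neighbor distance of $k$ in this system. It is independent of $N_{k-1}$ and equals $\ell_k$ before time $\sigma$. Hence the events
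$$A=\{\ell_k'(H)\ge1-5\delta,\ N_k(H)\le H+\delta/a\},\qquad A'=\{N_{k-1}(H)\ge H+8\delta/a\}$$
are independent. On $A\cap A'\cap\{\sigma>H\}$ we would have
$$1-5\delta\le\ell_k(H)\le\ell_{k-1}(H)\le(1+\delta)e^{a(N_k(H)-N_{k-1}(H))}\le e^{-6\delta},$$
which is false for small $\delta$. Thus $p\ge\mathbb P(A)\mathbb P(A')$.

By Lemma 2(ii),
$$\mathbb P(\ell_k(H)<1-5\delta)\le\mathbb P(G_k(H)<1-\delta)+\mathbb P(Y_k(H)>4\delta)\le a/\delta^2+1/4.$$
Chebyshev's inequality also gives $\mathbb P(N_k(H)>H+\delta/a)\le a/\delta^2$. Since $a/\delta^2\to0$, we get $\mathbb P(A)\ge1/2-p$, and hence $p\ge\mathbb P(A')/4$.

Put $y=8\delta/a=\frac12\sqrt{H\log(1/a)}$. By Stirling's formula, a Poisson variable of mean $H$ takes each integer value in $[H+y,H+y+\sqrt H]$ with probability at least $cH^{-1/2}e^{-(y+\sqrt H)^2/(2H)}$. Therefore $\mathbb P(A')\ge a^{1/8+o(1)}$, and $p\ge a^{1/4}$ for small $a$.

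*Step 2: the break persists.* An update of agent $j$ can turn only $j-1$ and $j+1$. So at time $\sigma$, the agents $k-1$ and $k$ point in opposite directions. We show that, conditionally on the past, they keep these directions throughout $[\sigma,\sigma+H]$ with probability at least $c$.

Let $Z$ be the logarithm of the ratio of the gap behind $k$ to the gap ahead of $k$, with directions taken at time $\sigma$. Then $Z(\sigma)\ge0$. Put $\alpha=-\log(1-a)$. Until one of the two agents turns again:

- An update of $k$ increases $Z$ by $\alpha+\log(1+ae^{-Z})$, which is at least $5\alpha/4$ when $Z\le1$.
- An update of $k-1$ increases $Z$.
- An update of $k+1$ decreases $Z$ by at most $\alpha$.

No other update affects $Z$. Count rings from time $\sigma$ onward. The walk $\frac54N_k-N_{k+1}$ has positive drift, so with some absolute probability $c_1>0$ it is strictly positive from its first jump onward. With probability at least $c_1/2$, this happens and $N_{k+1}$ rings at most $2H$ times in $[\sigma,\sigma+H]$.

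On that event, $Z\ge\alpha(\frac54N_k-N_{k+1})$ until $Z$ exceeds $1$. Afterward $Z$ can lose at most $2H\alpha<1$. So $k$ is not the first of the two to turn in this interval. The symmetric event for $k-1$ involves only $N_{k-1}$ and $N_{k-2}$, and is therefore independent of the first. (If $k-1$ is the leftmost agent, it never turns.) Both events hold with probability at least $c_1^2/4$.

*Step 3: summation.* While $k-1$ and $k$ point in opposite directions, $k$ is an end. By Steps 1 and 2 and Lemma 2(iii), with probability at least $ca^{1/4}-16a-4\delta\ge ca^{1/4}/2$, agent $k$ is an end with $\ell_k\ge\ell_k(0)/2$ throughout an interval of length $H$ in $[0,2H]$. Thus
$$\mathbb E\int_0^{2H}\ell_k\mathbf 1_{\{k\text{ is an end}\}}\,dt\ge cHa^{1/4}\ell_k(0).$$
By (13) and Lemma 2(i), the left sides sum to at most $4\Delta/a$. The remaining agents therefore contribute at most $Ca^{-1/4}\Delta\le C\Delta/\delta$ to $\Phi(0)$. This proves (12). ∎

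### C. Vector Opinions

In higher dimensions an agent that leaves one chain may join another, so the preceding argument fails. We instead use the fact that a long chain with small defects is locally almost straight. Its first two agents and the profile at an earlier time then determine all its members, whatever switching took place in between. This leaves few enough candidate chains for a union bound.

**Theorem 4.** *For all $d\ge1$ and $a\in(0,1)$,*
$$T_d(n,R,a)\le C\,\frac na\big(a^{-1/2}+\min\{d,\log n\}\big)\log(nR).$$

*Proof.* Let $K=\min\{n,13^d\}$ and $m=\lceil C_1(a^{-1/2}+\log K)\rceil$. The absolute constant $C_1\ge1$ is chosen so that $3Ke^{-c_0m}\le a$, where $c_0$ is the constant in Lemma 3 of Appendix I. If $ma$ exceeds a small absolute constant, the theorem follows from Proposition 1(ii). So assume that $ma$, and hence $a$, is small. We will prove that
$$\Phi(0)-\Delta\le Cm\big(\Delta+a\Phi(0)\big). \tag{14}$$
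For small $ma$ this gives $\Delta\ge c\Phi(0)/m$, and Lemma 1 completes the proof.

Put $\beta=10^{-3}$, and call $i$ an *aligned follower* of $r(i)$ if $q_i\le\beta$. Every agent has at most one aligned follower. Indeed, by (11), two such followers $i,i'$ would satisfy
$$\|x_i-x_{i'}\|=\|v_i-v_{i'}\|\le\sqrt{2\beta}(\ell_i+\ell_{i'})<\max\{\ell_i,\ell_{i'}\},$$
which is impossible.

*Step 1: costs.* By Lemma 2(i), fix a deterministic $t\in[H,2H]$ with $\mathbb EQ(t)\le2\Delta/h$. For each $i$ with $\ell_i(0)>0$, define
$$U_i(s)=a\int_0^s\mathbf 1_{\{q_i(s'-)\le\beta\}}\,(dN_i^+(s')-ds')-a\tilde N_i(s),\qquad\xi_i=\big|\ell_i(t)-\ell_i(0)(1+U_i(t))\big|.$$
We have $G_i-1-M_i=\int(G_i(s-)-1)\,dM_i$, whose second moment at time $t$ is at most $2a^2t\cdot a\le a^2$. Moreover,
$$\mathbb E|M_i(t)-U_i(t)|\le2a\int_0^t\mathbb P(q_i(s)>\beta)\,ds\le C\big(a+\Delta_i/\ell_i(0)\big).$$
The last inequality uses Lemma 2(i), Lemma 2(iii), and
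$$\mathbf 1_{\{q_i>\beta\}}\le\frac{2q_i\ell_i}{\beta\ell_i(0)}+\mathbf 1_{\{\ell_i<\ell_i(0)/2\}}.$$
Since $\mathbb EY_i(t)\le\Delta_i$, it follows that $\mathbb E\xi_i\le C(\Delta_i+a\ell_i(0))$.

Let $E_i$ be the event that $\sup_{s\le2H}|G_i(s)-1|>\beta$ or $N_i(2H)>4H$. The inequalities of Doob and Chebyshev give $\mathbb P(E_i)\le Ca$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\ell_i(t)\mathbf 1_{E_i}]\le\ell_i(0)\,\mathbb E[G_i(t)\mathbf 1_{E_i}]\le\ell_i(0)\Big(\mathbb P(E_i)+\sqrt{a\mathbb P(E_i)}\Big)\le Ca\ell_i(0).$$
Define the *cost* of $i$ by
$$\kappa_i=q_i(t)\ell_i(t)+Y_i(t)+\xi_i+\ell_i(t)\mathbf 1_{E_i},$$
and set $\kappa_i=0$ if $\ell_i(0)=0$. We have shown that
$$\mathbb E\sum_i\kappa_i\le C\big(\Delta+a\Phi(0)\big). \tag{15}$$

Call $i$ *good* if $\ell_i(0)>0$ and $\kappa_i\le\beta\ell_i(t)$. For a good agent $E_i$ fails, so it has made at most $4H$ moves, each of length at most $a(1+\beta)\ell_i(0)$. Consequently a good agent satisfies
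$$q_i(t)\le\beta,\qquad1-2\beta\le\frac{\ell_i(t)}{\ell_i(0)}\le1+\beta,\qquad\|x_i(t)-x_i(0)\|\le\beta\ell_i(0). \tag{16}$$

*Step 2: irregular agents.* For $i$ with $\ell_i(0)>0$, consider the path $i_0=i$, $i_{k+1}=r(i_k)$ in the network at time $t$. Call $i$ *regular* if $i_0,\dots,i_m$ are good and $\ell_{i_m}(t)\ge\ell_i(t)/2$. The uniqueness of aligned followers implies:

> (∗) Given an agent $j$ and an index $k$, there is at most one $i$ such that $i_k=j$ and $i_0,\dots,i_{k-1}$ are good.

If $i$ is irregular, let $k\le m$ be the first index at which $\ell_{i_k}(t)<\ell_i(t)/2$ or $i_k$ is not good. If $\ell_{i_k}(t)<\ell_i(t)/2$, then (11) gives $\sum_{l<k}\kappa_{i_l}\ge\ell_i(t)/2$. Otherwise $\kappa_{i_k}\ge\beta\ell_i(t)/2$. By (∗), each cost is used at most $m+1$ times, so
$$\sum_{i\text{ irregular}}\ell_i(t)\le Cm\sum_j\kappa_j. \tag{17}$$

*Step 3: counting paths.* For a sequence $i_0,\dots,i_m$ of distinct agents, write $y_k=x_{i_k}(0)$ and $\lambda_k=\ell_{i_k}(0)$. Call the sequence a *track* if
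$$0<\lambda_0/3\le\lambda_k\le2\lambda_0\quad(0\le k\le m),\qquad\|y_1-y_0\|\le2\lambda_0,$$
$$\|y_{k+1}-2y_k+y_{k-1}\|<\lambda_{k+1}/2\quad(1\le k<m).$$
The set of tracks depends only on the initial profile.

The path of a regular agent is a track. Its members are distinct, because an agent with $\ell_j>0$ on a two-cycle has defect $2$. The conditions on the first line follow from (16) and regularity. By (11) and (16), consecutive $\lambda_k$ differ by a factor of at most $1.01$. The second difference of the positions at time $t$ is $v_{i_k}-v_{i_{k-1}}$. Hence
$$\|y_{k+1}-2y_k+y_{k-1}\|\le\sqrt{2\beta}\,(1+\beta)\lambda_{k-1}+\beta(\lambda_{k-1}+2\lambda_k+\lambda_{k+1})<\lambda_{k+1}/2 .$$

The open balls with centers $x_j(0)$ and radii $\ell_j(0)/2$ are disjoint. So $i_{k-1}$ and $i_k$ determine $i_{k+1}$, and a track is determined by its first two agents. Given $i_0$, the open balls of radius $\lambda_0/6$ around the possible points $y_1$ are disjoint and lie in a ball of radius $13\lambda_0/6$. Comparing volumes shows that at most $K$ tracks start at any agent.

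*Step 4: noise along a track.* For a fixed track and $1\le k\le m$, put
$$z_k=\frac{\lambda_{k-1}(1+U_{i_{k-1}})-\lambda_k(1+U_{i_k})}{\lambda_0}.$$
Up to constants, these are stochastic integrals with respect to the $\tilde N_j$. A ring of $N_j$ changes $U_j$ by $-a$, and changes $U_f$ by $a$ for at most one agent $f$, the aligned follower of $j$. So the jumps of the $z_k$ have total absolute size at most $8a$. At any moment at most $2(m+1)\le4m$ clocks can cause a jump. A ring of $N_{i_k}$ increases $z_k$ by at least $a/3$. Thus Lemma 3 applies.

Call $i$ *exceptional* if some track starting at $i$ has $\sum_k|z_k(t)|\le c_0m\sqrt a$. This has probability at most $3Ke^{-c_0m}\le a$. By (16), the regular exceptional agents contribute at most $2a\Phi(0)$ to $\mathbb E\Phi(t)$.

Finally, let $i$ be regular and not exceptional. Along its path, (11) and the definition of $\xi$ give $\lambda_0|z_k(t)|\le\kappa_{i_{k-1}}+\kappa_{i_k}$. Hence
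$$c_0m\sqrt a\,\ell_i(0)\le2\sum_{k=0}^m\kappa_{i_k}.$$
By (∗) and (16), these agents contribute at most $Ca^{-1/2}\sum_j\kappa_j\le Cm\sum_j\kappa_j$ to $\Phi(t)$. Adding the contributions of the irregular and the exceptional agents, and using (15), we get $\mathbb E\Phi(t)\le Cm(\Delta+a\Phi(0))$. Since $\mathbb E\Phi(t)\ge\Phi(0)-\Delta$, this proves (14). ∎

## V. Conclusions and Further Discussions

The bound (1) can be improved in two ways that cannot be combined. If the factor $1/a$ is kept, the optimal numerator for $R\ge n^2$ has order $n(n+\log R)$. If the numerator is to be $n$ times a power of $\log(nR)$, the exponent of $1/a$ must rise to at least $3/2$, and for homogeneous agents $3/2$ suffices. The following questions are not settled here.

1) For fixed $d\ge2$, our upper and lower bounds differ by a factor $O(\sqrt{\log(1/a)})$ in the range of (2). Does (2) hold in every fixed dimension?

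2) For heterogeneous agents, the best exponent of $1/a$ in a bound of the second kind lies between $3/2$ and $3$, up to logarithms, by Theorem 2 and Proposition 1(ii). Section IV does not apply, because $\ell_i$ need not be a supermartingale when $i$ follows a less stubborn agent.

3) The upper bounds hold for all $R\ge2$, but Theorem 2 assumes $n^2\le R\le e^{1/a}$. The worst-case order outside this range, uniformly in $a$, remains to be determined.

## Appendix I

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $a\le1/64$, and let*
$$z_k(t)=z_k(0)+\sum_j\int_0^tb_{kj}\,d\tilde N_j\qquad(1\le k\le m),$$
*where the coefficients are predictable and satisfy, at all times:*

- *$\sum_k|b_{kj}|\le8a$ for every $j$, and this sum is nonzero for at most $4m$ values of $j$;*
- *$\max_j|b_{kj}|\ge a/3$ for every $k$.*

*Then, for every fixed $t\ge H=10^{-4}/a$,*
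$$\mathbb P\Big(\sum_k|z_k(t)|\le c_0m\sqrt a\Big)\le3e^{-c_0m}.$$

*Proof.* Let $\varphi(z)=\sqrt{z^2+a}-\sqrt a$ and $S=\sum_k\varphi(z_k)$. The function $\varphi$ is convex and $1$-Lipschitz, with $0\le\varphi(z)\le|z|$. Also $\varphi''\ge5^{-3/2}a^{-1/2}$ on $[-2\sqrt a,2\sqrt a]$. The jump $J_j$ of $S$ at a ring of $N_j$ satisfies $|J_j|\le8a$, and the drift of $S$ is
$$D=\sum_{j,k}\big(\varphi(z_k+b_{kj})-\varphi(z_k)-\varphi'(z_k)b_{kj}\big)\ge0 .$$

Suppose that $S\le m\sqrt a/5$. Since $\varphi(\sqrt a)>\frac25\sqrt a$, at least half of the $z_k$ have $|z_k|\le\sqrt a$. As $|b_{kj}|\le8a\le\sqrt a$, Taylor's formula gives
$$D\ge\frac m2\cdot\frac{5^{-3/2}a^{-1/2}}2\cdot\frac{a^2}9\ge\frac{ma^{3/2}}{500}.$$

Put $\eta=1/(500\cdot512)$, $\theta=\eta/\sqrt a$, $\nu=256\eta^2$ and $f=e^{-\theta S}\le1$. Using $e^s-1-s\le s^2$ for $|s|\le1$, we see that the drift of $f$ is
$$f\Big(-\theta D+\sum_j\big(e^{-\theta J_j}-1+\theta J_j\big)\Big)\le f\,(-\theta D+\nu ma).$$
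If $S\le m\sqrt a/5$, then $\theta D\ge2\nu ma$. Otherwise $f\le e^{-\eta m/5}$. In both cases the drift is at most $-\nu ma\,(f-2e^{-\eta m/5})$. Therefore, for $t\ge H$,
$$\mathbb Ef(t)\le e^{-\nu mat}+2e^{-\eta m/5}\le3e^{-2c_0m},\qquad c_0:=\tfrac12\min\{10^{-4}\nu,\ \eta/5\}.$$
The event in the lemma implies $f(t)\ge e^{-\eta c_0m}\ge e^{-c_0m}$, so Markov's inequality completes the proof. ∎
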